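\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\tS}{{\tilde S}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Subspace Thresholding Pursuit: A Short Proof of the Reconstruction Guarantee}
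\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantee of Song, Xia and Liu for \emph{subspace thresholding pursuit} (STP), with the hypotheses, convergence rate and noise constant that they state. The proof follows one quantity, the norm of the part of the signal missed by the current support, and uses two elementary lemmas. One covers all three selection steps of STP. The other covers the least squares steps and treats signal and noise separately, by linearity. The argument also gives more: the sufficient condition $\delta_{3s}<0.5340$ for weight $\mu=1$ relaxes to $\delta_{3s}<0.5668$, and for large $\mu$ the admissible $\delta_{3s}$ has order $\mu^{-1/2}$ instead of $\mu^{-1}$.
\end{abstract}

\section{\label{sec:intro}Introduction}

Compressed sensing (CS) \cite{donoho,candes} seeks to recover a signal $\x\in\bbR^N$ with at most $s$ nonzero entries from $\y=\bPhi\x$, where $\bPhi\in\bbR^{m\times N}$ has far fewer rows than columns. Searching for the sparsest solution is intractable in general, so one turns to $\ell_1$ minimization or to the cheaper iterative greedy algorithms.

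Some greedy algorithms enlarge the support by the columns best correlated with the residual. Subspace pursuit (SP) \cite{dai} and CoSaMP \cite{needell} are of this kind. Others threshold a gradient step, as do iterative hard thresholding (IHT) \cite{blumensath} and hard thresholding pursuit (HTP) \cite{foucart}. The STP algorithm of Song, Xia and Liu \cite{stp} makes one move of each kind per iteration. Guarantees for all of them are usually expressed through the restricted isometry property (RIP).

\begin{definition}[\cite{candes}]
The \emph{restricted isometry constant} $\delta_t$ of $\bPhi$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|\z\|^2\le\|\bPhi\z\|^2\le(1+\delta)\|\z\|^2
\]
for every $\z$ with at most $t$ nonzero entries.
\end{definition}

Table \ref{t1} collects some known sufficient conditions.

\begin{table*}[t]
\caption{Earlier sufficient conditions for the recovery of $s$-sparse signals}\label{t1}
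\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
SP \cite{song} & CoSaMP \cite{zhao} & IHT \cite{zhao} & HTP \cite{foucart} & STP with $\mu=1$ \cite{stp}\\
\hline
$\delta_{3s}<0.4859$ & $\delta_{4s}<0.5102$ & $\delta_{3s}<0.618$ & $\delta_{3s}<0.5773$ & $\delta_{3s}<0.5340$\\
\hline
\end{tabular}
\end{table*}

The only earlier proof of the STP guarantee that we know is the original one. It extends the analysis of SP and CoSaMP in \cite{song}, which builds on Foucart \cite{foucart}. It uses six lemmas, and for five of them it refers to other papers.

Our contribution is a proof from two short lemmas, both proved here. The key point is that a least squares fit has two errors, one in its coefficients and one in its residual correlations, and both obey \emph{the same} linear bound in terms of the missed part of the signal. This gives a direct recursion for the missed part, and the reconstruction error is needed only at the end.

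Notations: $\|\cdot\|$ is the Euclidean norm, $\bPhi^*$ is the transpose of $\bPhi$, and $\overline T$ is the complement of an index set $T$. The vector $\z_T\in\bbR^N$ agrees with $\z$ on $T$ and vanishes elsewhere. The matrix $\bPhi_T$ is formed by the columns indexed by $T$. We write $L_s(\z)$ for a set of $s$ indices at which $|z_i|$ is largest, with ties broken arbitrarily.

We work in the general CS model
\begin{equation}
\y=\bPhi\x+\e=\bPhi\x_S+\e',\label{eq:model}
\end{equation}
where $\x$ and the noise $\e$ are arbitrary, $S=L_s(\x)$, and $\e'=\bPhi\x_{\overline S}+\e$.

Section \ref{sec:alg} recalls STP and states the results. Section \ref{sec:disc} compares the proof with earlier work, Section \ref{sec:ext} applies it to SP, and Section \ref{sec:concl} concludes. The proof itself is in the appendix.

\section{\label{sec:alg}Algorithm Description and Theoretical Analyses}

\subsection{Algorithm Description}

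Put
\begin{align*}
\g(\z)&=\bPhi^*(\y-\bPhi\z),\\
\LS(T)&=\arg\min\{\|\y-\bPhi\z\|:\ \supp(\z)\subseteq T\}.
\end{align*}
STP has a weight $\mu$, which is nonnegative here as in \cite{stp} (see the paragraph before Lemma 6 there). It starts from $S^0=\emptyset$ and $\x^0=\LS(\emptyset)=\0$, and iteration $n\ge1$ computes
\begin{enumerate}
\item $\Delta S=L_s(\g(\x^{n-1}))$;
\item $\tS^n=S^{n-1}\cup\Delta S$;
\item $\tx^n=\LS(\tS^n)$;
\item $U^n=L_s(\tx^n)$;
\item $\bu^n=(\tx^n)_{U^n}$;
\item $S^n=L_s(\bu^n+\mu\g(\bu^n))$;
\item $\x^n=\LS(S^n)$.
\end{enumerate}

\subsection{The Theoretical Guarantee}

Throughout, $\delta=\delta_{3s}<1$, so each least squares problem above has a unique solution. Let
\[
\beta=\sqrt{1-\delta^2},\qquad \kappa=|\mu-1|+\mu\delta .
\]

\begin{theorem}[{\cite[Theorem 1]{stp}}]\label{thm:main}
In the model \eqref{eq:model}, suppose that $\mu=1$ and $\delta<0.5340$, or that one of
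\begin{gather*}
\frac1{1-\delta}-\frac{1+\delta}{2\delta\sqrt{1+2\delta^2}}<\mu<1,\\
1<\mu<\frac1{1+\delta}+\frac{1-\delta}{2\delta\sqrt{1+2\delta^2}}
\end{gather*}
holds. Then the iterates of STP obey
\begin{equation}
\|\x_S-\x^n\|\le\rho^n\|\x_S\|+\tau\|\e'\|,\label{eq:main}
\end{equation}
where
\begin{align}
\rho&=\frac{2\delta\kappa\sqrt{1+2\delta^2}}{1-\delta^2}<1,\label{eq:rho}\\
(1-\rho)\tau&=\Big(\frac{\sqrt{2+\sqrt2}\,\delta\kappa}{\beta}+1\Big)
\frac{\sqrt{2(1-\delta)}+\sqrt{1+\delta}}{1-\delta}\nonumber\\
&\qquad+\frac{\sqrt{4+\sqrt2}\,\kappa}{\sqrt{1-\delta}}.\label{eq:tau}
\end{align}
\end{theorem}

We derive the theorem from a recursion for the missed part of the signal. Define
\[
\omega(T)=\|\x_{S\setminus T}\|,\quad \omega_n=\omega(S^n),\quad \eps=\sqrt{1+\delta}\,\|\e'\|,
\]
and
\[
K=\frac{1+\delta}{\beta},\qquad
\nu=\begin{cases}\mu\delta+1-\mu,&\mu\le1,\\ \mu\delta+(\mu-1)\delta/\sqrt3,&\mu>1.\end{cases}
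\]
Note that $\nu\le\kappa$.

\begin{proposition}\label{prop:rec}
For all $\delta<1$, $\mu\ge0$ and $n\ge1$,
\begin{align}
\omega_n&\le\rho_*\,\omega_{n-1}+C\eps,\label{eq:rec}\\
\beta\|\x_S-\x^n\|&\le\omega_n+\eps,\label{eq:err}
\end{align}
where $\rho_*=2\delta\nu\sqrt{1+2\delta^2}/\beta$ and $C=\sqrt2\,\mu+\sqrt{10}\,K\nu$.
\end{proposition}

Appendix \ref{app:rec} proves the proposition. Appendix \ref{app:main} deduces Theorem \ref{thm:main} by comparing constants.

The proposition gives stable recovery as soon as $\rho_*<1$. Since $\rho_*\le\beta\rho$, this asks less than Theorem \ref{thm:main} does; see Table \ref{t2}. For $\mu=1$ the condition is $8\delta^6+4\delta^4+\delta^2<1$. For large $\mu$ it allows $\delta$ of order $\mu^{-1/2}$, whereas $\rho<1$ forces $\delta=O(\mu^{-1})$.

\begin{table}[h]
\caption{Admissible $\delta_{3s}$, rounded down}\label{t2}
\centering
\begin{tabular}{|c|c|c|c|}
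\hline
&$\mu=1$&$\mu=2$&$\mu=3$\\
\hline
$\rho<1$&$0.5340$&$0.276$&$0.183$\\
\hline
$\rho_*<1$&$0.5668$&$0.394$&$0.322$\\
\hline
\end{tabular}
\end{table}

\subsection{The number of iterations}

Let $\x\ne\0$ be $s$-sparse, let $\e=\0$, and let $\xi=\min\{|x_i|:x_i\ne0\}$. By \eqref{eq:rec}, $\omega_n\le\rho_*^n\|\x\|$. Also, $\omega_n<\xi$ forces $\omega_n=0$. Hence, if $0<\rho_*<1$, then \eqref{eq:err} gives $\x^n=\x$ for every $n>\ln(\|\x\|/\xi)/\ln(1/\rho_*)$.

\section{\label{sec:disc}Discussions}

Several ingredients come from earlier work. Measuring progress by $\omega_n$ goes back to Dai and Milenkovic \cite{dai}. Lemma \ref{lem:sel} is Foucart's thresholding argument \cite{foucart}; see also \cite[Lemma 6]{stp} and \cite[Lemma 2.1]{zhao}. The splitting of the pruning error in \eqref{eq:prune} is the one used in \cite{stp,song}. Without noise, the bound on $\p$ in Lemma \ref{lem:ls} is standard \cite{foucart}, and the bound on $\br$ reflects the fact that a Schur complement of a Gram matrix inherits its eigenvalue bounds, which Cai and Wang \cite{cai} used for orthogonal matching pursuit.

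The simplification has two sources. Firstly, the usual least squares estimate is found by solving a quadratic inequality that mixes signal and noise (see \cite[Lemmas 3.1 and 3.2]{zhao}). By linearity we need only the cases of pure signal and pure noise, where both bounds of Lemma \ref{lem:ls} can be read off at once. Secondly, Lemma \ref{lem:sel} may be applied to any vector supported in $S$, not only to $\x_S$. Applied to the missed part of the signal, it replaces the identification lemma \cite[Lemma 5]{stp} by the single line \eqref{eq:merge}. As a result, the recursion requires no estimate of $\|\x_S-\x^{n-1}\|$, $\|\x_S-\tx^n\|$ or $\omega(U^n)$. Bypassing the first of these also gains a factor $\beta$ in the rate.

The noise constant needs a comment. By our computation, chaining the estimates in \cite[Appendix B]{stp} gives a larger value than \eqref{eq:tau}: it has $2+\sqrt2$ and $4+\sqrt2$ in place of their square roots, and an extra term $\sqrt2(\mu-1)/\sqrt{1-\delta}$. We prove the smaller, printed constant, so both readings are covered. This is why step 6 is treated separately for $\mu>1$. The identity used for $\mu\le1$ would give the rate \eqref{eq:rho} for every $\mu\ge0$.

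\section{\label{sec:ext}Some Extended Study}

SP performs steps 1--4 and then sets $S^n=U^n$ and $\x^n=\LS(S^n)$. In the notation of Appendix \ref{app:rec}, it therefore satisfies $\omega_n^2\le\tilde\omega^2+2\alpha^2$. The computation \eqref{eq:R}, with $2$ in place of $3$, gives
\[
\beta\omega_n\le\sqrt2\,\delta\sqrt{1+\delta^2}\,\omega_{n-1}+(2+\sqrt2\,\delta)\eps ,
\]
and \eqref{eq:err} is unchanged. So SP recovers stably when $2\delta^4+3\delta^2<1$, in particular when $\delta_{3s}<0.5298$. The recursion for $\omega_n$ in \cite{song} passes through the reconstruction error and requires $\delta_{3s}<0.4859$.

\section{\label{sec:concl}Conclusion}

The guarantee for STP follows from one selection lemma and one least squares lemma, and this route also improves its constants. The gap observed in \cite{stp} between theory and experiment is narrowed but remains: the bound is still best at $\mu=1$, while the experiments there mostly favor $\mu>1$.

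\appendix

From here on we write $\x$ for $\x_S$ and $\e$ for $\e'$. We use only that $\y=\bPhi\x+\e$, $\supp(\x)\subseteq S$ and $|S|=s$.

\subsection{Some technical lemmas}

Let $|W|\le3s$. By the RIP, the eigenvalues of $\bPhi_W^*\bPhi_W$ lie in $[1-\delta,1+\delta]$. So $\I-\bPhi_W^*\bPhi_W$ has operator norm at most $\delta$, and $\bPhi_W^*$ has operator norm at most $\sqrt{1+\delta}$. Since $\z+\g(\z)-\x=(\I-\bPhi^*\bPhi)(\z-\x)+\bPhi^*\e$, we have
\begin{equation}
\|(\z+\g(\z)-\x)_W\|\le\delta\|\z-\x\|+\eps\label{eq:rip}
\end{equation}
whenever $S\cup\supp(\z)\subseteq W$.

\begin{lemma}[Selection]\label{lem:sel}
If $T=L_s(\bv)$ and $\supp(\ba)\subseteq S$, then
\[
\|\ba_{\overline T}\|\le\sqrt2\,\|(\bv-\ba)_{S\cup T}\|.
\]
\end{lemma}
\begin{IEEEproof}
The sets $S\setminus T$ and $T\setminus S$ have equal size, so $\|\bv_{S\setminus T}\|\le\|\bv_{T\setminus S}\|=\|(\bv-\ba)_{T\setminus S}\|$. Hence
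\[
\|\ba_{\overline T}\|=\|\ba_{S\setminus T}\|\le\|(\bv-\ba)_{S\setminus T}\|+\|(\bv-\ba)_{T\setminus S}\|,
\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{IEEEproof}

\begin{lemma}[Least squares]\label{lem:ls}
Let $S\cup T\subseteq W$ with $|W|\le3s$, let $\q=\LS(T)$, and put
\[
\p=\q-\x_T,\qquad \br=(\g(\q)-\x_{\overline T})_W .
\]
Then $\beta\|\p\|$ and $\|\br\|$ are both at most $\delta\,\omega(T)+\eps$.
\end{lemma}
\begin{IEEEproof}
With $S$, $T$ and $W$ held fixed, $\p$ and $\br$ are linear in the pair $(\x,\e)$. By the triangle inequality it suffices to treat the cases $\e=\0$ and $\x=\0$.

Let $\e=\0$. The normal equations say $\g(\q)_T=\0$, so $\p$ and $\br$ have disjoint supports. Their sum is $(\q+\g(\q)-\x)_W$, and \eqref{eq:rip} gives
\[
\|\p\|^2+\|\br\|^2\le\delta^2\|\q-\x\|^2=\delta^2\|\p\|^2+\delta^2\omega(T)^2 .
\]
That is, $\beta^2\|\p\|^2+\|\br\|^2\le\delta^2\omega(T)^2$.

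Let $\x=\0$. Then $\bPhi\q$ and $\e-\bPhi\q$ are orthogonal projections of $\e$. So $\beta\|\p\|\le\sqrt{1+\delta}\,\|\bPhi\q\|\le\eps$ and $\|\br\|\le\sqrt{1+\delta}\,\|\e-\bPhi\q\|\le\eps$.
\end{IEEEproof}

\subsection{\label{app:rec}Proof of Proposition \ref{prop:rec}}

Fix $n$ and drop the superscript from $\tS^n$, $\tx^n$, $U^n$ and $\bu^n$. We may assume $U\subseteq\tS$, because $|\tS|\ge s$ and the choice among zero entries of $\tx$ does not affect $\bu$.

\emph{Steps 1 and 2.} Apply Lemma \ref{lem:sel} to $\bv=\g(\x^{n-1})$ and $\ba=\x_{\overline{S^{n-1}}}$, and then Lemma \ref{lem:ls} with $T=S^{n-1}$ and $W=S\cup\tS$. This gives
\begin{equation}
\tilde\omega:=\omega(\tS)\le\sqrt2\,(\delta\omega_{n-1}+\eps).\label{eq:merge}
\end{equation}

\emph{Steps 3 to 5.} Let $\alpha=\|\tx-\x_{\tS}\|$. Lemma \ref{lem:sel} with $\bv=\tx$ and $\ba=\x_{\tS}$ gives $\|\x_{\tS\setminus U}\|\le\sqrt2\,\alpha$. Splitting $\bu-\x$ over $\overline{\tS}$, $\tS\setminus U$ and $U$, we get
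\begin{equation}
\|\bu-\x\|\le\sqrt{\tilde\omega^2+2\alpha^2+\alpha^2}=:R.\label{eq:prune}
\end{equation}
Lemma \ref{lem:ls} with $T=\tS$ gives $\beta\alpha\le\delta\tilde\omega+\eps$. By \eqref{eq:merge} and the triangle inequality in $\bbR^2$,
\begin{align}
\beta R&\le\big\|\big(\beta\tilde\omega,\ \sqrt3(\delta\tilde\omega+\eps)\big)\big\|\nonumber\\
&\le\sqrt2\,\delta\omega_{n-1}\big\|(\beta,\sqrt3\,\delta)\big\|
+\eps\big\|(\sqrt2\beta,\sqrt3+\sqrt6\,\delta)\big\|\nonumber\\
&\le\sqrt2\,\delta\sqrt{1+2\delta^2}\,\omega_{n-1}+\sqrt5\,(1+\delta)\eps,\label{eq:R}
\end{align}
where the last line uses $5+6\sqrt2\,\delta+4\delta^2\le5(1+\delta)^2$.

\emph{Step 6.} Let $\bv=\bu+\mu\g(\bu)$, $\bd=\bu+\g(\bu)-\x$ and $W=S\cup U\cup S^n$. By \eqref{eq:rip} and \eqref{eq:prune}, $\|\bd_W\|\le\delta R+\eps$. Take $\ba=\x_U+\max\{1,\mu\}\,\x_{\overline U}$, so that
\[
\bv-\ba=\begin{cases}
\mu\bd+(1-\mu)(\bu-\x),&\mu\le1,\\
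\bd_U+\mu\bd_{\overline U}+(\mu-1)\g(\bu)_U,&\mu>1.
\end{cases}
\]
Both $\g(\tx)$ and $\tx-\bu$ vanish on $U$. Hence $\g(\bu)_U=((\bPhi^*\bPhi-\I)(\tx-\bu))_U$, and
\[
\|\g(\bu)_U\|\le\delta\|\tx-\bu\|\le\delta\alpha\le\delta R/\sqrt3,
\]
because $\bu$ is a best $s$-sparse approximation of $\tx$ and $\x_{\tS}$ is $s$-sparse. In both cases, therefore, $\|(\bv-\ba)_W\|\le\nu R+\mu\eps$. As $|x_i|\le|a_i|$ for all $i$, Lemma \ref{lem:sel} yields
\[
\omega_n\le\|\ba_{\overline{S^n}}\|\le\sqrt2\,(\nu R+\mu\eps).
\]
Inserting \eqref{eq:R} proves \eqref{eq:rec}.

\emph{Step 7.} Lemma \ref{lem:ls} with $T=S^n$ gives
\[
\beta^2\|\x-\x^n\|^2\le\beta^2\omega_n^2+(\delta\omega_n+\eps)^2\le(\omega_n+\eps)^2,
\]
which is \eqref{eq:err}. \hfill$\blacksquare$

\subsection{\label{app:main}Proof of Theorem \ref{thm:main}}

For $\mu\ne1$, the hypothesis is the inequality $\rho<1$ solved for $\mu$. For $\mu=1$, that inequality reads $8\delta^6+3\delta^4+2\delta^2<1$, which holds when $\delta<0.5340$. So $\rho<1$ in every case. Since $\kappa\ge\delta$, this forces $\delta<1/\sqrt3$.

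We have $\omega_{n-1}\le\|\x-\x^{n-1}\|$ and $\rho_*\le\beta\rho$, so Proposition \ref{prop:rec} gives
\[
\|\x-\x^n\|\le\rho\|\x-\x^{n-1}\|+\frac{1+C}{\sqrt{1-\delta}}\|\e\|.
\]
Iterating this yields \eqref{eq:main}, provided that $1+C$ is at most $B:=\sqrt{1-\delta}\,(1-\rho)\tau$. By \eqref{eq:tau},
\[
B=\sqrt2+K+\kappa\Big[\sqrt{4+\sqrt2}+\sqrt{2+\sqrt2}\;\frac\delta\beta(\sqrt2+K)\Big].
\]
From $2\delta/\beta=K-1/K$ we get
\[
\frac\delta\beta(1+K)=(K-1)\frac{(1+K)^2}{2K}\ge2(K-1).
\]
Thus the bracket is at least $2.3+3.6(K-1)\ge\sqrt{10}\,K-1$. Together with $K\ge1+\delta$, this gives
\[
B-1-C\ge\sqrt{10}\,(1+\delta)(\kappa-\nu)-(\kappa-\delta)-\sqrt2\,(\mu-1).
\]
For $\mu\le1$ the right side equals $(1-\mu)(\sqrt2-1+\delta)\ge0$. For $\mu>1$ it equals $\mu-1$ times
\[
\sqrt{10}\,(1+\delta)(1-\delta/\sqrt3)-(1+\delta+\sqrt2).
\]
As $\delta<1/\sqrt3$, the first term is at least $\sqrt{10}$ and the second is below $3$. Hence $1+C\le B$. \hfill$\blacksquare$

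\end{document}
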